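\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cost}{d^\star_{\mathrm{TV}}}
\newcommand{\TPR}{\mathrm{TPR}}

\begin{document}
\title{Optimal Flipping Attacks on Fair Classifiers Are Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flipping attack rewrites labels and sensitive attributes until risk minimization under equal opportunity returns a model chosen by the attacker.
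Jo, Sohn and Lee bounded the least corruption this takes, and asked for tight bounds for general targets and for an extension to non-binary attributes.
We show that no algorithm can supply such bounds.
For linear classifiers and four groups, it is undecidable whether the cost is zero or at least $1\%$, and a constant gap is undecidable for every larger number of groups.
For a binary attribute and classes of unions of four rectangles, it is undecidable which of their two bounds is the true cost.
In contrast, when the number of groups is at least the VC dimension plus two, we give the cost in closed form for every target that beats the constants and its own complement.
\end{abstract}

\section{Introduction}
A learner that minimizes risk under a fairness constraint relies on its data twice: to rank models and to decide which models are allowed.
An attacker who edits the sensitive attributes can therefore change the output without changing the risk of any model.
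To trust such a learner, one would like to compute how much corruption it withstands.

Jo, Sohn and Lee~\cite{JSL} formalized this quantity as $\cost(h)$, the least total variation by which labels and attributes must be changed for a target $h$ to become the unique fair risk minimizer.
For two groups they proved a lower and an upper bound, which coincide when $h$ is the unique unconstrained risk minimizer.
They left open the gap for other targets, and conjectured that their analysis extends beyond the binary case.
The difficulty they identified is topological: many linear classifiers are perfectly fair, and the attacker must disqualify every one that is as accurate as $h$.

In this work, we show that this difficulty cannot be overcome in general.
With four groups, such as those formed by two binary attributes, no algorithm can tell a fair linear learner that falls to arbitrarily small attacks from one that cannot be driven to the target by corrupting less than $1\%$ of the data.
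The input is a finite description of a piecewise constant density, and the success of any one attack in the same format is decidable.
The obstacle is the optimization over attacks.
A second reduction applies to a binary attribute and shows that the bounds of~\cite{JSL} have no computable refinement that is tight for all hypothesis classes.

The obstruction disappears when there are many groups.
For linear classifiers in $\R^{10}$, the cost is uncomputable with four groups, yet with thirteen or more it has a closed form for every target that beats the constants and its own complement.

\section{Related Work}
\subsection{Learning Fair Classifiers}
We use equal opportunity~\cite{HPS}, imposed as a constraint during training as in~\cite{Agarwal,Donini}.
Models do not see the sensitive attribute.
Hou and Zhang~\cite{HZ} showed that in this setting the Lagrange multiplier can grow as the inverse of the fairness tolerance, so the learner's problem can be ill conditioned.

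\subsection{Data Poisoning Attacks and Defenses}
Chang et al.~\cite{Chang} designed attacks on fair learners, and~\cite{CMV,KL,Blum} bounded the worst-case loss of accuracy or fairness for a given budget.
For a given instance and target, bounds on the budget were obtained in~\cite{Suya} without fairness constraints and in~\cite{JSL} with them.
For a finite training set, exact certification by mixed-integer programming is studied in~\cite{Sosnin}.
We work at the distribution level, as~\cite{JSL} does, and know of no earlier undecidability result for this problem.

\subsection{Robust Solutions of Equations}
\v{C}adek et al.~\cite{CKMVW} proved that extendability of maps into even-dimensional spheres is undecidable.
The closest work in method is by Franek and Kr\v{c}\'al~\cite{FK}, who deduced that one cannot decide whether a system of equations keeps a root under all uniformly small perturbations.
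We take from them the link between robust roots and non-extendability.
In our problem the domain is the set of all halfspaces, and a perturbation must come from relabeling data.
This changes the answer.
Their problem is decidable for an even number of equations~\cite{FK,Vokrinek}, which corresponds to an odd number of groups, whereas ours is undecidable for every number of groups from four on.

Our constructions borrow shifted grids~\cite{HM} and the decoding of a halfspace from its large weights, familiar from hardness of learning~\cite{FGRW}.
The binary case uses the planar simulation of Turing machines in~\cite{Blondel}.
The closed form uses a random perturbation argument in the style of~\cite{SYC}.

\section{Problem Formulation}
\subsection{Data distribution}
Let $\D$ be the law of $(X,Y,Z)\in\R^n\times\{0,1\}\times\{0,\dots,d-1\}$, with joint density $f(x,y,z)$.
Every distribution considered has $\Pr(Y=1,Z=z)>0$ for all $z$.
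We call $\D$ \emph{explicit} if it is a finite mixture with rational weights, each component of which fixes $(y,z)$ and draws $X$ uniformly from a rational parallelepiped.
Explicit distributions are the inputs of our algorithmic problems.

\subsection{Learning a model with fairness constraints}
A model is a measurable map $g:\R^n\to\{0,1\}$, and models that agree almost surely are identified.
The linear classifiers are the maps $\ind(w\cdot x\ge t)$, including the constants.
Write
\[
R(g;\D)=\Pr_\D(g(X)\ne Y),\qquad \TPR_z(g;\D)=\Pr_\D(g(X)=1\mid Y=1,Z=z).
\]
A model is \emph{perfectly fair} if $\TPR_z$ does not depend on $z$.

\textbf{Learner:} Given a class $\HH$, the learner returns the set $\mathcal A_0(\D)$ of risk minimizers among the perfectly fair members of $\HH$.
The set of unconstrained minimizers is $\mathcal A_1(\D)$.

\subsection{Flipping attacks}
A \emph{flipping attack} on $\D$ is a distribution $\D'$ with the same law of $X$.
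It is a \emph{pure $Z$-flipping attack} if it also preserves the law of $(X,Y)$, and hence every risk.

\textbf{Attacker:} For a target $h\in\HH$, the attacker's cost is
\[
\cost(h)=\inf\{\TV(\D,\D'):\ \D'_X=\D_X,\ \mathcal A_0(\D')=\{h\}\}.
\]
A \emph{rival} is a model $g\in\HH\setminus\{h\}$ with $R(g;\D)\le R(h;\D)$.

For $a\in\{0,1\}$, let $\mu_a=\Pr_\D(h(X)=a,Y=1)$ and let $P_a$ be the law of $Z$ given this event. Put
\[
C(h,\D)=\min\{\mu_0,\mu_1\}\,\TV(P_0,P_1),
\]
read as $0$ if some $\mu_a=0$.
For $d=2$ this is the quantity of~\cite[Thm.~1]{JSL}, which states that
\begin{equation}\label{eq:jsl}
C(h,\D)\le\cost(h)\le\inf\big\{\TV(\D,\widetilde\D)+C(h,\widetilde\D):\ \widetilde\D_X=\D_X,\ \mathcal A_1(\widetilde\D)=\{h\}\big\}.
\end{equation}
We will often use that, for every model $g$,
\begin{equation}\label{eq:stab}
|R(g;\D')-R(g;\D)|\le\TV(\D,\D'),\qquad
|\TPR_z(g;\D')-\TPR_z(g;\D)|\le\frac{\TV(\D,\D')}{\Pr_\D(Y=1,Z=z)}.
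\end{equation}
The second bound holds because $\ind(Y=1,Z=z)(g(X)-\TPR_z(g;\D'))$ has mean zero under $\D'$ and takes values in an interval of length one.

\section{Main Results}
An algorithm \emph{distinguishes} two cases if it halts with the correct answer on every input that falls under one of them.

\begin{theorem}\label{thm:linear}
Let $\HH$ be the class of linear classifiers.

(i) Let $h\equiv0$. For every $d\ge4$ there is $\varepsilon_d>0$, with $\varepsilon_4=1/100$, such that no algorithm, given an explicit $\D$ with $d$ groups, distinguishes $\cost(h)=0$ from $\cost(h)\ge\varepsilon_d$.

(ii) Fix an even $d\ge4$ and $n\ge4d-6$, and let $h(x)=\ind(x_1\ge0)$. No algorithm, given a rational $\varepsilon>0$ and an explicit $\D$ with $d$ groups and $X$ uniform on $[-1,1]^n$, distinguishes $\cost(h)=0$ from $\cost(h)\ge\varepsilon$.
\end{theorem}

\begin{proof}
Sec.~\ref{sec:ext} defines what it means for $(\D,h)$ to encode an instance of the undecidable extension problem with gap $\varepsilon$.
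For such a pair, the cost is at least $\varepsilon$ if there is no extension (Sec.~\ref{sec:lower}) and zero otherwise (Sec.~\ref{sec:upper}).
Sec.~\ref{sec:gap} computes an encoding that proves (i) for even $d$.
Appendix~\ref{app:odd} treats odd $d$, and Appendix~\ref{app:fixed} computes the encoding for (ii).
\end{proof}

\begin{corollary}
For linear classifiers and four groups, every algorithm that always returns a valid rational lower bound on $\cost(h)$ returns a nonpositive number on some input of cost at least $1/100$.
Every algorithm that always returns a valid rational upper bound returns at least $1/100$ on some input of cost zero.
\end{corollary}

\begin{proof}
Otherwise its output would distinguish the two cases of Thm.~\ref{thm:linear}(i).
\end{proof}

The hardness is not inherited from the learner.
On an explicit distribution, risks and true positive rates are semialgebraic in $(w,t)$, so Tarski's procedure~\cite{BCR} decides whether $\mathcal A_0(\D')=\{h\}$ for any given explicit $\D'$.

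The next theorem, proved in Sec.~\ref{sec:binary}, is in the binary setting of~\eqref{eq:jsl}, with the class as the input.

\begin{theorem}\label{thm:binary}
Let $h\equiv0$. There are a fixed explicit $\D$ with $n=d=2$ and a computable list of semialgebraic classes containing $h$, whose other members are unions of four rectangles, with the following properties.
For each class, the two bounds in~\eqref{eq:jsl} are $0$ and $1/20$, and $\cost(h)$ equals one of them.
It is undecidable which.
\end{theorem}

Our positive result is proved in Sec.~\ref{sec:many}.

\begin{theorem}\label{thm:many}
For every $d$, $\D$ and $h\in\HH$, we have $\cost(h)\ge C(h,\D)$. Equality holds in each of the following cases.

(i) The target is the unique unconstrained risk minimizer.

(ii) The VC dimension of $\HH$ is at most $d-2$, and none of $0$, $1$ and $1-h$ is a rival.
\end{theorem}

\subsection{The extension problem}\label{sec:ext}
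Fix an odd integer $k\ge3$.

\begin{lemma}[{\cite[Thm.~1.1(a)]{CKMVW}}]
It is undecidable, given finite simplicial complexes $A\subseteq K$ with $\dim K=2k-2$ and a simplicial map $\varphi:A\to S^{k-1}$, whether $\varphi$ extends continuously to $K$.
\end{lemma}

We first replace $\varphi$ by a sign pattern.
For $B\subseteq\R^m$, let $B_s$ be its closed $s$-neighborhood.
Given $s>0$ and $c:\R^m\to\{-1,0,1\}^k$, call $F\in\R^k$ \emph{admissible at} $\theta\in\R^m$ if, for each $z$ with $F_z\ne0$, some $v$ with $\|v-\theta\|\le s$ has $c_z(v)=\operatorname{sign}F_z$.

\begin{lemma}\label{lem:prep}
Let $m\ge4k-2$. From $(K,A,\varphi)$ one can compute a semialgebraic embedding of $K$ in $\{\theta\in\R^m:\|\theta\|=1,\ \theta_1\le-3/4\}$, a rational $s\in(0,1/8)$, and a semialgebraic map $c$ vanishing outside $A_s$, such that:

(i) For each $\theta\in A$, some $c_z$ is a nonzero constant on the ball of radius $s$ about $\theta$.

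(ii) If $\varphi$ extends, there is a continuous $G:K_{2s}\to\R^k\setminus\{0\}$ with $F\cdot G(\theta)\ge0$ whenever $F$ is admissible at $\theta\in K_{2s}$.

(iii) Suppose $\varphi$ does not extend. Let $F:A\to\R^k$ and $F':K\to\R^k$ be continuous, with $F(\theta)$ admissible at $\theta$ and $\|F'(\theta)-F(\theta)\|_\infty<\|F(\theta)\|_\infty$ for all $\theta\in A$. Then $F'$ has a zero.
\end{lemma}

\begin{proof}
The hyperplane $\theta_1=-1$ has dimension at least $2\dim K+1$.
Realize $K$ in it with rational vertices in general position, within distance $1/2$ of $(-1,0,\dots,0)$, and project radially to the sphere.
Through a fixed rational piecewise linear homotopy equivalence, regard $\varphi$ as a map into $\R^k\setminus\{0\}$.
All homotopies below are in this space.
By Borsuk's homotopy extension theorem, extendability of such a map from a closed subset of a metric space depends only on its homotopy class.

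The following objects exist by polynomial approximation and because compact semialgebraic sets are semialgebraic neighborhood retracts.
Exhaustive search finds them, since Tarski's procedure checks each candidate~\cite{BCR}.
\begin{itemize}
\item A rational polynomial map $\Phi$ with $\|\Phi-\varphi\|<\|\varphi\|$ on $A$, so that $\Phi|_A\simeq\varphi$. We then rescale it so that $\|\Phi\|_\infty\ge3$ on $A$.
\item A rational $s_0>0$ such that $\Phi$ has no zero on $A_{s_0}$, and a retraction $r_K:K_{s_0}\to K$.
\item A rational $0<s<\min\{1/8,s_0/2\}$ and a retraction $r_A:A_{2s}\to A$ that moves points by at most $s_0$, such that $\|\Phi(v)-\Phi(v')\|_\infty<1$ for $v,v'\in K_1$ with $\|v-v'\|\le s$.
\end{itemize}
Set $c_z(v)=\operatorname{sign}\Phi_z(v)$ if $v\in A_s$ and $|\Phi_z(v)|\ge2$, and $c_z(v)=0$ otherwise.
This gives (i). It also gives
\begin{equation}\label{eq:align}
F\ne0\text{ admissible at }\theta\quad\Longrightarrow\quad\theta\in A_{2s}\ \text{ and }\ F\cdot\Phi(\theta)>0.
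\end{equation}

For (ii), let $G_0$ be a zero-free extension of $\Phi|_A$ to $K$, and put $G_1=G_0\circ r_K$.
The segment from $v\in A_{2s}$ to $r_A(v)$ stays in $A_{s_0}$.
Hence $G_1\simeq G_1\circ r_A=\Phi\circ r_A\simeq\Phi$ on $A_{2s}$.
So $\Phi|_{A_{2s}}$ has a zero-free extension $G$ to $K_{2s}$, and~\eqref{eq:align} applies.

For (iii), straight-line homotopies and~\eqref{eq:align} give $F'|_A\simeq F\simeq\Phi|_A\simeq\varphi$.
If $F'$ had no zero, $\varphi$ would extend.
\end{proof}

Until the end of Sec.~\ref{sec:gap}, let $d=k+1$, let $n\ge2$, and let $\HH$ be the linear classifiers.
Write $g_p(x)=\ind(p\cdot x\ge1)$ and
\[
F(g;\D)=\big(\TPR_z(g;\D)-\TPR_0(g;\D)\big)_{z=1}^k .
\]
Since $X$ has a density, $F(g_p;\D)$ and $R(g_p;\D)$ are continuous in $p$.

\begin{definition}
The pair $(\D,h)$ \emph{encodes} $(K,A,\varphi)$ \emph{with gap} $\varepsilon$ if the following hold.

(E1) The mass $\gamma=\Pr(Y=1,Z=z)$ is the same for all $z$. Every $f(x,1,z)$ is bounded below by a positive constant on a ball $\|x\|<\rho$. The target is perfectly fair and is either $0$ or $\ind(x_1\ge0)$.

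(E2) There are a compact $\NN\subseteq\{p:\|p\|>1/\rho\}$ and a continuous $\hat\theta:\NN\to K_{2s}$ such that every rival is $g_p$ for some $p\in\NN$, and $F(g_p;\D)$ is admissible at $\hat\theta(p)$ for all $p\in\NN$.

(E3) There is a continuous $p:K\to\R^n$ such that $g^\theta=g_{p(\theta)}$ satisfies $R(g^\theta;\D)\le R(h;\D)-2\varepsilon$ for all $\theta\in K$. For $\theta\in A$, the vector $F(g^\theta;\D)$ is admissible at $\theta$ and $\gamma\|F(g^\theta;\D)\|_\infty\ge2\varepsilon$.
\end{definition}

\subsection{Lower bound on $\cost(h)$}\label{sec:lower}
\begin{proposition}
If $(\D,h)$ is an encoding with gap $\varepsilon$ and $\varphi$ does not extend, then $\cost(h)\ge\varepsilon$.
\end{proposition}

\begin{proof}
Let $\D'$ be a flipping attack with $\TV(\D,\D')<\varepsilon$.
By~\eqref{eq:stab}, $\|F(g^\theta;\D')-F(g^\theta;\D)\|_\infty<2\varepsilon/\gamma$.
By (E3) and Lem.~\ref{lem:prep}(iii), some $g^\theta$ is perfectly fair on $\D'$.
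By (E3) and~\eqref{eq:stab}, $R(g^\theta;\D')<R(h;\D')$. Hence $h\notin\mathcal A_0(\D')$.
\end{proof}

\subsection{Upper bound on $\cost(h)$}\label{sec:upper}
The attacker has to realize the map $G$ by relabeling data.
We use Helgason's support theorem~\cite[Ch.~I, Thm.~2.6]{Helgason}: a compactly supported continuous function on $\R^n$ whose integral vanishes on every hyperplane at distance more than $a$ from the origin is supported in the ball of radius $a$.

\begin{lemma}\label{lem:dense}
Let $\NN\subseteq\{p:\|p\|>1/\rho\}$ be compact.
The functions $p\mapsto\int g_p\psi\,dx$, with $\psi$ bounded and zero outside $\|x\|<\rho$, are uniformly dense among continuous functions on $\NN$.
\end{lemma}

\begin{proof}
Let $\nu$ be a finite signed measure on $\NN$ that annihilates these functions.
By Fubini's theorem, $\nu\{p:p\cdot x\ge1\}=0$ for almost every $x$ with $\|x\|<\rho$.
That is, $\nu$ vanishes on almost every halfspace at distance more than $1/\rho$ from the origin.
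Convolve $\nu$ with a smooth kernel supported in the ball of radius $\zeta$.
The result integrates to zero over almost every halfspace at distance more than $1/\rho+\zeta$, and by continuity over all of them.
Differentiating in the offset shows that its integrals over their boundaries vanish.
By the support theorem it is supported in the ball of radius $1/\rho+\zeta$.
Letting $\zeta\to0$ shows that $\nu$ is supported in $\|p\|\le1/\rho$, so $\nu=0$.
The Hahn--Banach theorem finishes the proof.
\end{proof}

\begin{proposition}\label{prop:upper}
If $(\D,h)$ is an encoding and $\varphi$ extends, then pure $Z$-flipping attacks of arbitrarily small cost succeed.
\end{proposition}

\begin{proof}
Approximate the coordinates of $G\circ\hat\theta$ by Lem.~\ref{lem:dense}.
Since $G$ has no zero, this gives a bounded $\psi=(\psi_1,\dots,\psi_k)$, zero outside $\|x\|<\rho$, with
\[
\Big(\int g_p\psi\,dx\Big)\cdot G(\hat\theta(p))>0\qquad(p\in\NN).
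\]
As $\NN$ is bounded, all these $g_p$ vanish on a small ball about the origin.
Modify $\psi$ on that ball so that $\int\psi=\int h\psi=0$.
This is possible for both targets in (E1).

Put $\psi_0=0$ and $\bar\psi=\frac1d\sum_z\psi_z$.
Obtain $\D'$ by adding $\eta(\psi_z-\bar\psi)$ to $f(\cdot,1,z)$ for every $z$.
For small $\eta>0$, (E1) makes this a pure $Z$-flipping attack of cost $O(\eta)$, and
\[
F(g;\D')=F(g;\D)+\frac\eta\gamma\int g\psi\,dx .
\]
So $h$ is still perfectly fair.
For $p\in\NN$, (E2) and Lem.~\ref{lem:prep}(ii) give $F(g_p;\D')\cdot G(\hat\theta(p))>0$.
Thus no rival is perfectly fair. Risks are unchanged, so $\mathcal A_0(\D')=\{h\}$.
\end{proof}

\begin{remark}
By compactness of $\NN$, each of these attacks also succeeds against a learner that tolerates a sufficiently small positive fairness gap.
The lower bound holds for every tolerance.
The two cases therefore remain indistinguishable if the cost is defined as a limit over vanishing tolerances.
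\end{remark}

\subsection{An encoding with a constant gap}\label{sec:gap}
We give each point of a fine net of $K$ its own feature, and choose labels so that the large weights of every rival belong to nearby points.

Apply Lem.~\ref{lem:prep} with $m=4k-2$, and put $r=s/(100m^2)$.
Compute rational points $v_1,\dots,v_n\in K_r$, with repetitions allowed, whose open $r$-balls cover $K$.
Shift a grid of side $s/m$ in $\R^m$ uniformly at random, and select each cell independently with probability $1/2$.
Let $S$ be the set of indices $i$ such that $v_i$ lies in a selected cell.
The law of $S$ is rational and computable, and:
\begin{itemize}
\item[(S1)] Each index lies in $S$ with probability $1/2$.
\item[(S2)] If $\|v_i-v_j\|>s$, then $S$ meets $\{i,j\}$ with probability $3/4$.
\item[(S3)] For any $\theta$, the set $S$ meets $\{i:\|v_i-\theta\|<r\}$ with probability at most $0.52$. Indeed, the grid cuts an $r$-ball with probability at most $2rm^2/s=0.02$.
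\end{itemize}

Let $\Lambda=200n$, $O=[-\frac12,\frac12]^n$ and $\one=(1,\dots,1)$.
Add up the following uniform masses in $\R^n$. Mass whose group is not specified is divided equally among the groups.
\begin{enumerate}
\item Positives of mass $1$ on $\one+O$, and negatives of mass $1$ on $O$.
\item Negatives of total mass $3$ on the random box whose $i$th side is $[-\Lambda,\Lambda]$ for $i\in S$ and $[-\frac12,\frac12]$ otherwise.
\item Positives of mass $0.02$ and negatives of mass $0.04$ on $[-\Lambda,\Lambda]^n$.
\item For $1\le z\le k$ and $\sigma=\pm1$, let $I_{z,\sigma}=\{i:c_z(v_i)=\sigma\}$. Let $Q_{z,\sigma}$ be the cube of half-side $1/(8n)$ whose center has entries $1$ on $I_{z,\sigma}$ and $-1$ elsewhere. Put positives of group $z$ and mass $0.2$ on $Q_{z,+}$. For each other group, put positives of mass $0.2$ on $Q_{z,-}$. On each cube, add as much negative mass as positive mass.
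\end{enumerate}
Divide by the total $M=5.06+0.4\,d(d-1)$ to obtain an explicit $\D$.

\begin{proposition}\label{prop:gap}
The pair $(\D,0)$ is an encoding with gap $0.1/M$. For $d=4$ we have $M=9.86$, so the gap exceeds $1/100$.
\end{proposition}

\begin{proof}
(E1) holds with $\rho=\Lambda$.
For a model $g$, let $\omega$ be the accepted fraction of $\one+O$ minus that of $O$.
Let $q$, $\beta$ and $\alpha_{z,\sigma}$ be the accepted fractions of item 2, item 3 and $Q_{z,\sigma}$. Then
\begin{equation}\label{eq:score}
M\big(R(0;\D)-R(g;\D)\big)=\omega-3q-0.02\beta,\qquad
M\gamma F_z(g;\D)=0.2(\alpha_{z,+}-\alpha_{z,-}).
\end{equation}

\emph{(E2).} Let $g=\ind(w\cdot x\ge t)$ be a rival.
Then $\beta>0$, so $\omega>3q\ge0$.
This forces $w\cdot\one>0$, and we normalize $w\cdot\one=1$.
Thus $\|w\|_\infty\ge1/n$ and $\omega=\Pr(t-1\le w\cdot U<t)$, where $U$ is uniform on $O$.

On a box of item 2 with $i\in S$ and $w_i\neq0$, the variable $w\cdot X$ is symmetric and has density at most $1/(2\Lambda|w_i|)$.
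If moreover $t\le4n|w_i|$, the accepted fraction of that box is at least $0.49$.
Since $\omega>0$, we have $t\le1+\|w\|_1/2\le\frac32n\|w\|_\infty$, so this applies to a weight of largest absolute value.
By (S1), $q\ge0.245$, and hence $\omega\ge0.735$.
The variable $w\cdot U$ is symmetric and has density at most $1/\|w\|_\infty$. Therefore
\begin{equation}\label{eq:bounded}
\omega\ge0.735\quad\Longrightarrow\quad 0<t<1\ \text{ and }\ \|w\|_\infty<2 .
\end{equation}
The normalized rivals are exactly the pairs $(w,t)$ that satisfy the closed conditions $w\cdot\one=1$, $\omega\ge0.735$ and $R(g;\D)\le R(0;\D)$.
By~\eqref{eq:bounded} they form a compact set, and so do the vectors $p=w/t$.
Call the latter set $\NN$. On it, $\|p\|>1/n>1/\Lambda$.

Call $i$ \emph{large} if $|w_i|>1/(4n)$. A large index exists, and every large index has $t\le4n|w_i|$.
If two large indices had $\|v_i-v_j\|>s$, then (S2) would give $3q\ge3\cdot0.49\cdot0.75>1\ge\omega$, a contradiction.
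Let $\hat\theta(p)$ be the average of the $v_i$ with weights proportional to $(|w_i|-\frac1{4n})_+$, where $w=p/(p\cdot\one)$.
It is continuous in $p$ and lies within $s$ of $v_i$ for every large $i$. In particular it lies in $K_{2s}$.

Suppose $F_z(g;\D)$ has sign $\sigma\ne0$.
By~\eqref{eq:score}, $g$ accepts a point of $Q_{z,\sigma}$, so
\[
0<t\le2\sum_{i\in I_{z,\sigma}}w_i-1+\frac{\|w\|_1}{8n}\le2\sum_{i\in I_{z,\sigma}}w_i-\frac34 .
\]
Hence $I_{z,\sigma}$ contains a large index. This is admissibility at $\hat\theta(p)$.

\emph{(E3).} Let $w(\theta)$ be any probability vector that depends continuously on $\theta\in K$ and is supported on $\{i:\|v_i-\theta\|<r\}$.
One choice is $w_i\propto(r-\|v_i-\theta\|)_+$.
Put $g^\theta=\ind(w(\theta)\cdot x\ge\frac12)$, so that $\omega=1$.
Of a box in item 2, $g^\theta$ accepts at most half, and it accepts a null set if $S$ misses the support of $w(\theta)$.
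By (S3), $q\le0.26$, and the first expression in~\eqref{eq:score} is at least $0.2$.

If the support of $w(\theta)$ misses $I_{z,\sigma}$, then $\alpha_{z,\sigma}=0$. This gives admissibility at $\theta$.
If the support lies in $I_{z,\sigma}$, then $\alpha_{z,\sigma}=1$ and $\alpha_{z,-\sigma}=0$.
For $\theta\in A$ this happens for some $(z,\sigma)$ by Lem.~\ref{lem:prep}(i), so $\gamma\|F(g^\theta;\D)\|_\infty\ge0.2/M$.
\end{proof}

\subsection{A binary sensitive attribute}\label{sec:binary}
With a single constraint we use a different obstruction: a successful attack must supply a function that increases along a dynamical system.
Let $I=[\frac14,\frac34]^2$.
Let $\Gamma\subseteq I\times I$ be a finite union of graphs of rational affine maps on closed rational rectangles.
A \emph{chain} is a sequence whose consecutive pairs lie in $\Gamma$.

\begin{lemma}\label{lem:chain}
(i) It is undecidable whether $\Gamma$ has an infinite chain.
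(ii) If it has none, some smooth $V:\R^2\to\R$ satisfies $V(u')\ge V(u)+1$ for all $(u,u')\in\Gamma$.
\end{lemma}

\begin{proof}
(i) Hooper~\cite{Hooper} proved it undecidable whether a Turing machine runs forever from some state and some, possibly infinite, tape contents.
We recall the standard encoding; see~\cite{Blondel}.
For each state or symbol $a$, let $e_a$ be a rational affine bijection from $[0,1]$ onto a subinterval, with disjoint images.
Consider a transition that reads $a$ in state $q$, writes $a'$ and enters $q'$. Represent it by
\[
(e_qx,\,e_ay)\mapsto(e_{q'}e_{a'}x,\,y)
\qquad\text{or by}\qquad
(e_qe_bx,\,e_ay)\mapsto(e_{q'}x,\,e_be_{a'}y)\ \text{ for each symbol }b,
\]
according as the head moves right or left, where $x,y\in[0,1]$.
Coding half-tapes by nested intervals turns an infinite run into an infinite chain.
Conversely, decode a number by repeatedly removing the symbol whose interval contains it, and pad with blanks if there is none.
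This turns an infinite chain into an infinite run. Finally, rescale $[0,1]^2$ to $I$.

(ii) By compactness, there is no chain with $L$ steps for some $L$.
By compactness again, the same holds for $\Gamma_\zeta=\{(u+e,u'+e):(u,u')\in\Gamma,\ \|e\|\le\zeta\}$ when $\zeta>0$ is small.
Let $V_0(u)$ be the largest number of steps in a $\Gamma_\zeta$-chain ending at $u$.
It is bounded and upper semicontinuous, and $V_0(u'+e)\ge V_0(u+e)+1$ for $(u,u')\in\Gamma$ and $\|e\|\le\zeta$.
Convolve $V_0$ with a smooth probability density supported in the $\zeta$-ball.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:binary}]
Let $X$ be uniform on five disjoint unit squares $S_1,\dots,S_5$, each with its own coordinates in $[0,1]^2$.
Let $\Pr(Y=1\mid X)$ be $3/4$ on $S_5$ and $1/2$ elsewhere.
Let $Z=1$ on $S_3$ and $Z=0$ on $S_4$, and let $Z$ be an independent fair coin elsewhere.
Both groups have the same positive mass $\gamma$.
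Write $Q(u)=[0,u_1]\times[0,u_2]$.
The class $\HH_\Gamma$ consists of $h\equiv0$ and the following models, for $t\in[0,1]$:
\begin{itemize}
\item for $(u,u')\in\Gamma$, the model $g^+_{u,u',t}$ accepts $Q(u')$ in $S_1$, $Q(u)$ in $S_2$, $[0,t]\times[0,1]$ in $S_3$, and $S_5$;
\item for $u\in I$, the model $g^-_{u,t}$ accepts $Q(u)$ in both $S_1$ and $S_2$, $[0,t]\times[0,1]$ in $S_4$, and $S_5$.
\end{itemize}
Each has risk $R(h;\D)-1/10$.
The signed gap $\sigma=\gamma(\TPR_1-\TPR_0)$ equals $\pm t/10$ on $g^\pm$.

Since $h$ is constant, $C(h,\cdot)=0$.
Making $h$ the unique unconstrained minimizer costs at least $1/20$ by~\eqref{eq:stab}.
Lowering $\Pr(Y=1\mid X)$ on $S_5$ to just below $1/2$ does it at a cost arbitrarily close to $1/20$.
So the bounds in~\eqref{eq:jsl} are $0$ and $1/20$.

Suppose $\Gamma$ has no infinite chain, and take $V$ from Lem.~\ref{lem:chain}.
Choose smooth $V_1,V_2$, compactly supported in $(0,1)^2$, that equal $V$ and $-V-\frac12$ on $I$, respectively.
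Let $\psi=\partial_1\partial_2V_j$ on $S_j$ for $j=1,2$, and $\psi=0$ elsewhere.
Then $\int\psi=0$, and the integral of $\psi$ over $Q(u)\subseteq S_j$ is $V_j(u)$.
For small $\eta>0$, add $\eta\psi$ to $f(\cdot,1,1)$ and subtract it from $f(\cdot,1,0)$.
The signed gaps become
\[
\tfrac t{10}+2\eta\big(V(u')-V(u)-\tfrac12\big)>0\ \text{ on }g^+,\qquad-\tfrac t{10}-\eta<0\ \text{ on }g^-.
\]
Only $h$ is perfectly fair, so $\cost(h)=0$.

Conversely, suppose an attack $\D'$ of cost below $1/20$ succeeds.
Let $\sigma'$ be $\gamma$ times its difference of true positive rates.
By~\eqref{eq:stab}, every $g^\pm$ still has smaller risk than $h$, so $\sigma'(g^\pm)\ne0$.
Also $|\sigma'-\sigma|<1/10$, so $\sigma'(g^+)>0>\sigma'(g^-)$ at $t=1$.
By continuity these signs persist to $t=0$.
Let $W(u)$ be the value of $\sigma'$ on the indicator of $Q(u)\subseteq S_1$.
Since $\sigma'$ is additive,
\[
W(u')-W(u)=\sigma'(g^+_{u,u',0})-\sigma'(g^-_{u,0})>0\qquad\text{for }(u,u')\in\Gamma.
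\]
As $W$ is continuous and $\Gamma$ is compact, the increments have a positive lower bound.
As $W$ is bounded, there is no infinite chain.
Thus $\cost(h)=1/20$ if an infinite chain exists and $\cost(h)=0$ otherwise. Lem.~\ref{lem:chain}(i) completes the proof.
\end{proof}

\section{Sensitive Attribute Flipping with Many Groups}\label{sec:many}
When the constraints outnumber the dimension of the class, a small random flip disqualifies all nontrivial rivals at once.
We use Haussler's bound~\cite{Haussler}: in a class of VC dimension $v$, every $r$-separated subset in $L^1(\D_X)$ has at most $e(v+1)(2e/r)^v$ elements, for $0<r\le1$.

\begin{proof}[Proof of Thm.~\ref{thm:many}]
If $h$ is perfectly fair on a flipping attack $\D'$, then $\Pr_{\D'}(h(X)=a,Y=1,Z=z)=\mu'_a\pi_z$ for a probability vector $\pi$.
The two distributions give the same mass to $\{h(X)=a\}$.
So this event contributes to $\TV(\D,\D')$ at least each of
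\[
\sum_z\big(\mu'_a\pi_z-\mu_aP_a(z)\big)_+\qquad\text{and}\qquad\sum_z\big(\mu_aP_a(z)-\mu'_a\pi_z\big)_+ .
\]
The first sum is at least $\mu_a\TV(P_a,\pi)$ if $\mu'_a\ge\mu_a$, and the second is if $\mu'_a\le\mu_a$.
Summing over $a$ and using the triangle inequality gives $\TV(\D,\D')\ge C(h,\D)$.

\textbf{First stage.}
Choose $b\in\{0,1\}$ maximizing $\mu_b$, and let $\pi$ mix $P_b$ with the uniform distribution, with weights $1-\eta$ and $\eta$.
On each event $\{h(X)=a,Y=1\}$, resample $Z$ through a maximal coupling of $P_a$ with $\pi$.
This pure $Z$-flipping attack costs at most $C(h,\D)+\eta$ and makes $h$ perfectly fair, which proves (i).

\textbf{Second stage.}
Mix in, with weight $\eta$, the law under which $Y=1$ and $Z\sim\pi$ is independent of $X\sim\D_X$.
Now $h$ is still perfectly fair, $Z\sim\pi$ given $Y=1$, and $\Pr(Y=1,Z=z\mid X)\ge\eta\pi_z$.
For small $\eta$, none of $0$, $1$ and $1-h$ has become a rival.

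Enumerate the rational boxes as $B_1,B_2,\dots$, and put $b_j=\ind_{B_j}-\E[\ind_{B_j}\mid h(X)]$.
If $\E[gb_j]=0$ for all $j$, then $g=\E[g\mid h(X)]$, so $g\in\{0,1,h,1-h\}$.
For $1\le z<d$ let
\[
\psi_z=\frac{\eta\min_{z'}\pi_{z'}}{d}\sum_{j\ge1}2^{-j}\xi_{z,j}b_j,
\]
where the $\xi_{z,j}$ are independent and uniform on $[-1,1]$.
Add $\psi_z$ to $\Pr(Y=1,Z=z\mid X)$, and subtract their sum for group $0$.
This costs at most $\eta$ and preserves all risks, the vector $\pi$ and the fairness of $h$.
Afterwards a model $g$ is perfectly fair exactly when
\[
T_z(g)=\Pr(g(X)=1,Y=1,Z=z)-\pi_z\Pr(g(X)=1,Y=1)
\]
vanishes for $1\le z<d$. Each $T_z$ is $1$-Lipschitz on $L^1(\D_X)$.

Fix $j,l\ge1$ and let $\HH_{j,l}=\{g\in\HH:|\E[gb_j]|\ge1/l\}$.
For each of its members, the variables $T_z(g)$ are independent and have densities bounded uniformly in $g$.
Hence $\|T(g)\|_\infty\le r$ with probability $O(r^{d-1})$.
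If some member is perfectly fair, this event occurs for a point of a fixed maximal $r$-separated subset of $\HH_{j,l}$.
That subset has $O(r^{-(d-2)})$ points, so the probability is $O(r)$ for every $r$, and therefore zero.
Taking the union over $j$ and $l$, almost surely no model in $\HH\setminus\{0,1,h,1-h\}$ is perfectly fair.
The attack succeeds at cost at most $C(h,\D)+3\eta$, which proves (ii).
\end{proof}

\section{Conclusion}
The cost of an optimal flipping attack on a fair linear learner cannot be computed, even to a constant additive error, once there are four groups.
With two groups and a general hypothesis class, one cannot decide which of the two known bounds is attained.
Exact formulas therefore need further structure, such as the large number of groups in Thm.~\ref{thm:many}.

Several questions remain.
We do not know whether the cost is computable for linear classifiers with two or three groups.
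Our reductions concern perfect fairness and the limit of vanishing tolerance, and they do not settle the complexity for a fixed positive tolerance or a finite training set.
Finally, in fixed dimension our gap depends on the instance, and it is open whether it can be made constant.

\appendix
\section{Extension to an Odd Number of Groups}\label{app:odd}
Let $d=k+2$ with $k\ge3$ odd.
We add one group whose constraint can be met by a continuous adjustment of the threshold, whatever the attacker does.
This uses the fact that a flipping attack changes conditional probabilities by a bounded function.
Below, $C$ denotes constants that depend only on $k$.

\textbf{Construction.}
Build $\D$ with $k+1$ groups as in Sec.~\ref{sec:gap}, listing every net point three times.
The coordinates are then pairs $(i,a)$ with $a\in\{1,2,3\}$.
Let $u(\theta)$ be the weight vector from the proof of (E3) for the unrepeated list.
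For any probability vector $y\in\R^3$, the weights $w_{i,a}(\theta)=u_i(\theta)y_a$ are a valid choice in that proof.
The model $g^\theta$ accepts all of $\one+O$ and at most half of item 3.
Hence $10\iota\le\TPR_0(g^\theta;\D)\le1-10\iota$ for a rational $\iota>0$ that depends only on $k$.

Let $\varepsilon>0$ be rational and sufficiently small in terms of $k$, and put $\zeta=\varepsilon/(4n^2)$.
Under an auxiliary law $\mathcal E$, let $Z=k+1$, let $Y$ be a fair coin, and let
\[
X_{i,a}=\tfrac12+\zeta(\xi_a+e_{i,a}).
\]
Here $\xi$ is uniform on $[-1,1]^3$, $e_{1,a}=0$, the other $e_{i,a}$ are uniform on $[-\iota,\iota]$, and these variables and $Y$ are independent.
Then $X$ is uniform on a rational parallelepiped inside $[-\Lambda,\Lambda]^n$.
The instance is $\D^+=\frac12(\D+\mathcal E)$, with target $h\equiv0$.

\textbf{If $\varphi$ extends,} apply the attack of Prop.~\ref{prop:upper} to the component $\D$.
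Every model has risk $1/2$ on $\mathcal E$, so the rivals are the same as before, and each now violates one of the first $k$ constraints.
Thus $\cost(h)=0$.

\textbf{If $\varphi$ does not extend,} let $\D'$ be a flipping attack on $\D^+$ of cost below $\varepsilon$.
Restrict $y$ to $y_2,y_3\in[0,\iota]$, and for $|\tau|\le1-5\iota$ put
\[
g^{\theta,\tau}=\ind\big(w(\theta)\cdot x\ge\tfrac12+\zeta\tau\big),\qquad
\Psi(\theta,\tau)=\TPR_{k+1}(g^{\theta,\tau};\D')-\TPR_0(g^{\theta,\tau};\D').
\]
Let $\lambda(x)$ be the change, from $\D^+$ to $\D'$, in
\[
\frac{\Pr(Y=1,Z=k+1\mid X=x)}{\Pr(Y=1,Z=k+1)}-\frac{\Pr(Y=1,Z=0\mid X=x)}{\Pr(Y=1,Z=0)}.
\]
The denominators are bounded below in terms of $k$, so $|\lambda|\le C$ and $\E_{\D^+}|\lambda|\le C\varepsilon$.
With $g=g^{\theta,\tau}$,
\begin{equation}\label{eq:psi}
\Psi=\Pr_{\mathcal E}(g(X)=1)-\TPR_0(g;\D)+\tfrac12\E_\D[g\lambda]+\tfrac12\E_{\mathcal E}[g\lambda].
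\end{equation}
We examine each term as a function of $\tau$.

Under $\mathcal E$, the variable $(w\cdot X-\frac12)/\zeta$ is $y_1\xi_1$ plus an independent term of absolute value at most $3\iota$, and $y_1\ge1-2\iota$.
Its density is therefore at least $1/2$ on the range of $\tau$.
So the first term decreases at rate at least $1/2$, from at least $1-5\iota$ to at most $5\iota$.

Every box of $\D$ has sides at least $1/(4n)$, and some weight is at least $1/n$.
So $w\cdot X$ has density at most $4n^2$ under $\D$, and $\tau\mapsto g^{\theta,\tau}$ is $\varepsilon$-Lipschitz into $L^1(\D_X)$.
The second and third terms are thus $C\varepsilon$-Lipschitz.

For the fourth term, fix $e$. Let $\psi_e(\xi)=\lambda(X)/8$ on $[-1,1]^3$, and $\psi_e=0$ elsewhere.
The image of $\psi_e\,d\xi$ under $\xi\mapsto y\cdot\xi$ has Fourier transform $r\mapsto\hat\psi_e(ry)$.
By Fourier inversion and the Cauchy--Schwarz inequality, its density is bounded in absolute value by
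\[
L_e(y)=\int_\R|\hat\psi_e(ry)|\,dr\le2\|\psi_e\|_1+\Big(2\int_\R r^2|\hat\psi_e(ry)|^2\,dr\Big)^{1/2}.
\]
The map $(r,y_2,y_3)\mapsto ry$ is injective for $r\ne0$ and has Jacobian $r^2$.
By Plancherel's theorem, the average of $L_e(y)$ over $y_2,y_3\in[0,\iota]$ is at most $C\|\psi_e\|_2$.
Also $\E_e\|\psi_e\|_2\le C\sqrt\varepsilon$.
We may therefore fix $y$ with $\E_eL_e(y)\le C\sqrt\varepsilon$.
For given $e$, acceptance means $y\cdot\xi\ge\tau-w(\theta)\cdot e$, so $\theta$ only shifts the threshold.
Hence the fourth term is $C\sqrt\varepsilon$-Lipschitz in $\tau$, simultaneously for all $\theta$.

For small $\varepsilon$, it follows that $\Psi(\theta,\cdot)$ is strictly decreasing.
By~\eqref{eq:psi}, it starts at $5\iota-C\varepsilon>0$ or above and ends at $-5\iota+C\varepsilon<0$ or below.
Since $\Psi$ is continuous, its unique zero $\tau(\theta)$ is continuous in $\theta$.

The vector $F'(\theta)=F(g^{\theta,\tau(\theta)};\D')$ of the first $k$ constraints is within $C\varepsilon$ of $F(g^\theta;\D)$.
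On $A$, the norm of the latter is bounded below in terms of $k$.
By Lem.~\ref{lem:prep}(iii), $F'$ has a zero, and the corresponding model is perfectly fair for all $d$ groups.
By Prop.~\ref{prop:gap} and~\eqref{eq:stab}, its risk on $\D'$ is at most $R(h;\D')-0.1/M+C\varepsilon<R(h;\D')$.
The attack fails, so Thm.~\ref{thm:linear}(i) holds with $\varepsilon_d=\varepsilon$. \qed

\section{An Encoding in Fixed Dimension}\label{app:fixed}
Let $d=k+1$ and $n\ge4d-6=4k-2$. Apply Lem.~\ref{lem:prep} with $m=n$.
Let $X$ be uniform on $[-1,1]^n$, let $h=\ind(x_1\ge0)$, and let $B$ be the unit ball.
For a unit vector $\theta$, the cap $\{x\in B:\theta\cdot x\ge1-t\}$ of depth $t$ lies within $\sqrt{2t}$ of $\theta$.
We choose labels so that every rival cuts off a shallow cap near $K$.

\textbf{Construction.}
Put
\[
t_0=s^2/8,\qquad r=t_0/40,\qquad t_1=r^2/8,\qquad\kappa=(t_1/(4n))^n .
\]
Every ball of radius $t_1/4$ inside $B$ has probability at least $\kappa$.
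Divide the cube into a rational grid that has the origin as a vertex and cells of diameter at most $t_1/4$.
Call a cell \emph{inner} if it lies in $B$.
Let $P$ be the union of the inner cells whose centers lie in $K_r$.
Then $P\subseteq K_{2r}$, so its points have $\|x\|\ge1-2r$ and $x_1\le-1/2$.

Define $a:\R^n\to\R$ and $b:\R^n\to\R^k$ to be zero off the inner cells. On inner cells let
\[
a=\kappa/4\ \text{ on }P,\qquad a=-1/2\ \text{ on }\{x_1<0\}\setminus P,\qquad a=\kappa^2/8\ \text{ on }\{x_1>0\},
\]
and let $b$ be the value of $c$ at the center of the cell.
Change $b$ on one cell in $\{x_1\le0\}$ adjacent to the origin so that $\E b=0$.
As $b$ vanishes on $\{x_1>0\}$, we also have $\E[hb]=0$.
Put $b_0=0$ and $\bar b=\frac1d\sum_zb_z$, and choose a rational $\tau>0$ with $\tau|b_z-\bar b|\le1/4$ for all $z$.
Define $\D$ by
\[
\Pr(Y=1,Z=z\mid X)=\frac{1+a+\tau(b_z-\bar b)}{2d},\qquad\Pr(Y=0,Z=z\mid X)=\frac{1-a}{2d}.
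\]
With $J(g)=\E[ga]$, we have $R(g;\D)=R(0;\D)-J(g)$ and $\gamma F(g;\D)=\frac\tau{2d}\E[gb]$.
So (E1) holds with $\rho=1$. Note that $0<J(h)\le\kappa^2/8$.

\textbf{Proof of (E2).}
A linear classifier $g\ne h$ disagrees with $h$ on a set of positive measure in every ball about the origin.
If it rejects almost all of $P$, then $J(g)<J(h)$.
So a rival $g=\ind(\theta\cdot x\ge1-t)$, with $\|\theta\|=1$, accepts some $x^*\in P$.

Suppose $t\ge t_0$.
The cap is convex, and contains $x^*$ and the ball $B'$ of radius $t_0/2$ about $(1-t_0/2)\theta$.
It therefore contains $\frac34x^*+\frac14B'$, a ball of radius $t_0/8$ in $\{x_1<0\}$.
Points of the concentric ball of radius $t_0/16$ have norm at most $1-t_0/16<1-2r$, so $a=-1/2$ there.
Then $J(g)\le J(h)+\kappa/4-\kappa/2<J(h)$, a contradiction.

Thus $t<t_0$, and $\theta$ is within $s/2+2r\le s$ of $K$.
Let $\NN$ consist of the vectors $p=\theta/(1-t)$ with $\|\theta\|=1$, $\theta\in K_s$, $0\le t\le t_0$ and $J(g_p)\ge J(h)$.
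It is compact. Since $J(g_p)=0$ when $t=0$, we have $\|p\|>1$ on $\NN$.
Put $\hat\theta(p)=\theta$.
The cap of $g_p$ avoids the modified cell and meets only inner cells whose centers are within $s$ of $\theta$.
So $F(g_p;\D)$ is admissible at $\theta$.

\textbf{Proof of (E3).}
For $\theta\in K$ take $p(\theta)=\theta/(1-t_1)$.
Every inner cell that meets this cap has its center within $r$ of $\theta$, and hence lies in $P$.
The ball of radius $t_1/4$ about $(1-t_1/2)\theta$ lies in the cap and is covered by inner cells.
So $J(g^\theta)\ge\kappa^2/4\ge J(h)+\kappa^2/8$.
Admissibility follows as above.
For $\theta\in A$, Lem.~\ref{lem:prep}(i) gives $\gamma\|F(g^\theta;\D)\|_\infty\ge\tau\kappa/(2d)$.
Hence $(\D,h)$ is an encoding with the rational gap $\min\{\kappa^2/16,\ \tau\kappa/(4d)\}$, which proves Thm.~\ref{thm:linear}(ii). \qed

\end{document}
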